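# Identifying the Causes, Effects and Prevalence of an Environment Label Under Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for detecting causal mechanism shifts treat the environment as a cause of the data. Yet they are applied to patients grouped by diagnosis or survival, where the label may be an effect of some variables and a cause of others, and its population frequency is unknown. We ask what the group distributions identify in this situation. We consider additive noise models (ANMs) with arbitrary smooth positive noise densities and generic causal functions, and allow the label any position in the graph and any faithful mechanism. We prove that removing common leaves stops exactly at the ancestors of the label, unless there is only one. If some ancestor is not a parent of the label, then under a boundedness condition exactly one choice of pooling weights makes the ancestors an ANM. These weights are the population prevalence, and they determine the whole causal model. The graphical condition is sharp. When all ancestors are parents, the prevalence is identified for almost every label mechanism, but not all, if there are at least two ancestors, and for none otherwise.

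## 1 Introduction

Comparing causal mechanisms across datasets is a common way to look for the genes behind a disease. CMSI [Xia *et al.*, 2025] does this for nonlinear ANMs with general noise. It finds a variable that is a leaf in every environment, tests it in the pooled distribution $\sum_h w_hp^h$, removes it, and repeats. The weights $w_h$ are the sample fractions.

The theory assumes that environments arise from interventions. The application in that paper, however, splits ovarian cancer patients by survival time and looks for genes that influence survival. Such genes are causes of the label. Conditioning on the label distorts their mechanisms although nothing has intervened on them. Pooling with the population prevalence would undo the distortion, but a case-control design does not reveal the prevalence.

We therefore ask: *if the label may be an effect, can the environments tell us which variables cause it, which mechanisms it changes, and which pooling weights are correct?* Our contributions are as follows:

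- We prove that the leaf removal in CMSI stops exactly at the causes of the label, after recovering every mechanism that the label changes (Theorem 1).
- We classify graphs by whether the prevalence is identified for every label mechanism, for almost every one, or for none (Theorem 2). In the first class the mechanism may be chosen adversarially, subject to faithfulness. No causal order is given and no noise family is excluded.
- In a basic design, we estimate the prevalence at the parametric rate without modeling the risk or the noise (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Mechanism Shifts.** iSCAN [Chen *et al.*, 2023] introduced leaf removal with a pooled score. CMSI combines it with the leaf criterion of [Montagna *et al.*, 2023]. Both require every environment to be an ANM. [Nanavati *et al.*, 2026] detect latent selection through shifts across contexts, but the contexts are not themselves outcomes. [arXiv:2612.11739] studies endogenous contexts, and recovers the population law when the selection variable is recorded for all candidates.

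**Outcome-Dependent Sampling.** Case-control data identify odds ratios [Prentice and Pyke, 1979], while other causal quantities usually need an external prevalence [Sui *et al.*, 2026]. The idea that population constraints can supply the prevalence is known. [Chatterjee and Carroll, 2005] and [Ma and Carroll, 2016] use independence or regression constraints together with a logistic disease model. [Evans and Didelez, 2015] obtain generic identification from given constraints on discrete variables. For ANMs, the closest work is [Zhang *et al.*, 2016], which treats two variables with selection on the effect. We allow any number of variables, an unknown graph and an unknown position of the label, and determine when genericity of the label mechanism can be dropped.

**Mixed Data.** [Maeda *et al.*, 2026] orient an edge between a continuous and a discrete variable using a monotone threshold model. We assume no form for the discrete mechanism. Their two-variable graph is then not identifiable, but larger graphs are.

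## 3 Preliminaries and Background

Let $V=\{1,\dots,d\}$, and let the label $E$ take values in $\{1,\dots,H\}$, $H\ge2$. *Smooth* means $C^\infty$. *Weights* are positive and sum to one.

**Definition 1 (Labeled ANM).** Let $G$ be a DAG on $V\cup\{E\}$. Write $S$, $A$ and $I$ for the parents, ancestors and children of $E$. Let $\mathrm{PA}_i$ be the parents of $i$ in $V$, and $\mathrm{FA}_i=\mathrm{PA}_i\cup\{i\}$. With independent noise at all nodes,
$$X_i=f_i^E(X_{\mathrm{PA}_i})+N_i^E,\qquad \mathbb P(E=h\mid X_S)=e_h(X_S).$$
The $f_i^h$ are smooth, $N_i^h$ has a smooth positive density $\nu_i^h$, and the *label mechanism* $e$ is smooth and positive. The mechanism $\phi_i^h=\nu_i^h(x_i-f_i^h)$ varies with $h$ exactly when $i\in I$; otherwise we omit $h$. All arrows are *active*: $e$ depends on every coordinate in $S$, and for each $k\in\mathrm{PA}_i$ some $\partial_kf_i^h$ is nonzero on a dense set.

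The *prevalence* is $\pi_h=\mathbb P(E=h)$. *Environment* $h$ is the density $p^h$ of $X$ given $E=h$, and $q_w=\sum_hw_hp^h$ is the pooled density. Call $W\subseteq V$ *closed* if $\mathrm{PA}_i\subseteq W$ for all $i\in W$. For closed $W\supseteq A$,
$$\pi_h\,p^h(x_W)=e_h(x_S)\prod_{c\in W}\phi_c^h.\tag{1}$$
In particular,
$$q_w(x_A)=\rho_w(x_S)\prod_{c\in A}\phi_c,\qquad \rho_w=\sum_h\frac{w_h}{\pi_h}e_h.\tag{2}$$
The factor $\rho_w$ lies between two positive constants.

**Definition 2 (Additive Variable).** A variable $i\in W$ is *additive* in a positive density $p(x_W)$ if
$$p(x_W)=b(x_{W\setminus i})\,r\big(x_i-g(x_{W\setminus i})\big)\tag{3}$$
for smooth $b,g$ and a smooth probability density $r$. The density *is an ANM* if it is a product of such factors $r_i(x_i-g_i)$, with each $g_i$ depending only on the predecessors of $i$ in some ordering.

CMSI tests whether the score $\partial_i\log p$ is a function of the residual of $X_i$ on the other variables. If the regression function exists and is smooth, integration in $x_i$ shows that this is equivalent to (3). We use (3) because it needs no moments.

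**Definition 3 (Inner and Outer Nodes).** A node $c\in V$ is *inner* if $\mathrm{FA}_c\subseteq S$, and *outer* otherwise.

**Definition 4 (Diffuse Function).** A random smooth function is *diffuse* if its values and derivatives up to any fixed order, at any finite set of distinct points, have a joint density. A label mechanism is diffuse if $(e_1,\dots,e_{H-1})$ is.

For example, a Gaussian process $g$ with squared-exponential kernel is diffuse, and so is the bounded function $\varepsilon\tanh g$.

**Problem definition.** Given only $p^1,\dots,p^H$, recover $G$, $\pi$ and all mechanisms.

## 4 Method

### 4.1 Main Results

**Assumption 1 (Faithful Label).** For each $j\in S$, the $H$ conditional densities $p^h(x_j\mid x_{\mathrm{PA}_j})$ are linearly independent for a set of $x_{\mathrm{PA}_j}$ of positive probability.

For $H=2$, this says that each direct cause of the label is a shifted variable in the sense of Xia *et al.*

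Next we need a counterpart of the differential condition of [Hoyer *et al.*, 2008; Peters *et al.*, 2014]. Let $F>0$ be smooth and $k\ne i$. Each condition below concerns functions of $x_i$ and must hold for at least one value of the other coordinates.

**Condition 1.** With $U=\partial_i\partial_k\log F$, the function $\partial_iU$ is not in the span of $U$ and $\partial_kU$.

**Condition 2.** The functions $\partial_i^a\partial_k^bF$, $a+b\le 2H-1$, are linearly independent.

**Assumption 2 (Irreversibility).** For each $i\in V$ and each nonempty set $C\subseteq V$ of children of $i$, put $F^h_{i,C}=\phi_i^h\prod_{c\in C}\phi_c^h$. If $C$ contains an outer node, then $F^h_{i,C}$ satisfies Condition 1 for some $h$ and some $k$ with $\{i,k\}\not\subseteq S$. Otherwise it satisfies Condition 2 for some $k$.

Assumption 2 does not involve $e$, and it is generic whatever the noise.

**Proposition 1.** *Fix any graph, noise densities and smooth functions $\bar f_c^h$. Let $f_c^h=\bar f_c^h+\sum_{k\in\mathrm{PA}_c}\eta_{ck}(x_k)$, where the $\eta_{ck}$ are independent and diffuse. Almost surely, all arrows within $V$ are active and Assumption 2 holds.*

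**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $|A|\neq1$. Let $W\supseteq A$ be closed. A variable is additive in all of $p^1(x_W),\dots,p^H(x_W)$ if and only if it has no child in $W\cup\{E\}$.*

*Hence removing such variables from $V$, in any order, stops exactly at $A$. It recovers $I$ and the mechanisms of all variables outside $A$.*

On the remaining variables we treat the pooling weights as unknown. Say that $w$ *fits* if $q_w(x_A)$ is an ANM, in any ordering. By (2), $\pi$ fits.

**Theorem 2.** *Fix a graph and mechanisms $\phi_i^h$ that satisfy Assumption 2.*

1. *Let $A\ne S$, and let the causal functions of the inner nodes be bounded. For **every** label mechanism satisfying Assumption 1, only $\pi$ fits.*
2. *Let $A=S$ and $|A|\ge2$. For a diffuse label mechanism, **almost surely** only $\pi$ fits. However, for some label mechanism there is a second model with the same graph and environments and a different prevalence, with both models satisfying Assumptions 1 and 2.*
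3. *Let $|A|\le1$. Then $\pi$ is **never** identified: every weight vector is the prevalence of a model with the same environments. If $|A|=1$, the arrow into $E$ can also be reversed. These changes preserve Assumptions 1 and 2.*

*If Assumption 1 holds and only $\pi$ fits, Algorithm 1 returns the true model.*

**Algorithm 1** (population version)

**Input:** $p^1,\dots,p^H$.

1. Set $W=V$.
2. While some $i\in W$ is additive in every $p^h(x_W)$, record the mechanisms $p^h(x_i\mid x_{W\setminus i})$ and delete $i$ from $W$. Add the arrow $E\to i$ if these mechanisms differ.
3. If $W=\emptyset$, stop. Otherwise find weights $\hat\pi$ for which $q_{\hat\pi}(x_W)$ is an ANM.
4. Obtain the mechanisms on $W$ by successively removing additive variables from $q_{\hat\pi}(x_W)$.
5. Set $\hat e_h=\hat\pi_hp^h(x_W)/q_{\hat\pi}(x_W)$. Read the parents of each node from the arguments of its mechanism.

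Thus a single cause that acts only indirectly suffices to identify absolute risks $\mathbb P(E=h\mid\mathrm{do}(X_j=x))$ from cases and controls alone.

### 4.2 Estimation from Samples

The proof of Theorem 2 uses the tails of the noise, so one might expect slow estimation. In the basic design genotype $\to$ expression $\to$ disease, the rate is in fact parametric.

Let $H=2$ and $Y=tZ+N$ with $t\ne0$. Here $Z\in\{0,1\}$ is nondegenerate, and $N$ is independent of $Z$ with a positive continuous density $\nu$. Let $\mathbb P(E=1\mid Z,Y)=e(Y)\in(0,1)$, where $e$ is continuous and does not have period $t$. Write $\pi=\pi_1$ and assume $\pi\in[\delta,1-\delta]$ for a known $\delta>0$.

Let $F_{w,z}$ be the distribution function of $Y$ given $Z=z$ when the environments are pooled with weights $(w,1-w)$. Put
$$D(w,\tau)=\sup_y|F_{w,0}(y)-F_{w,1}(y+\tau)|.$$
Let $\hat D$ be its empirical version, based on at least $m$ independent observations from each environment.

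**Theorem 3.** *If $(\hat\pi,\hat t)$ minimizes $\hat D$ over $[\delta,1-\delta]\times\mathbb R$ to within $m^{-1/2}$, then $\hat\pi-\pi=O_P(m^{-1/2})$.*

## 5 Examples

**An explicit class.** Suppose $G$ has no triangles. Suppose also that for each arrow $i\to c$ within $V$, some $f=f_c^h$ has a point with $\partial_if=0\ne\partial_i^2f$. Then inner nodes are roots, so the boundedness condition holds trivially.

Assumption 2 also holds, for every noise. Take $k=c$ and $\ell=\log\nu_c^h$, so that $U=-\ell''(x_c-f)\,\partial_if$. At the critical point $U=\partial_cU=0$. But $\partial_iU=-\ell''(x_c-f)\,\partial_i^2f$ is nonzero for some $x_c$, because $\ell$ is not affine.

For instance, using the benchmark functions of Xia *et al.*, let $X_2=\sin(X_1^2)+N_2$, and let a binary label have any nonconstant risk $e_1(X_2)$. Let $X_3=\sin(X_1^2)+N_3$ in one group and $X_3=4\cos(2X_1^2-3X_1)+N_3$ in the other. Both $X_2$ and $X_3$ appear shifted. Algorithm 1 finds that the label changes only $X_3$ and is caused by $X_1\to X_2$, and it returns the prevalence.

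**Faithfulness is needed.** Suppose $I=\emptyset$ and the label depends only on one noise term, $e_h=\kappa_h(x_i-f_i)$. By (1), the same environments arise from an exogenous label that changes $\nu_i$ to $\nu_i\kappa_h/\pi_h$. This is the noise-only shift excepted in Theorem 1 of Xia *et al.*

## 6 Conclusion

Under additive noise, the environment label need not be assumed exogenous. The point at which leaf removal stops identifies its causes, and the weights that restore additivity identify its prevalence. Theorems 1 and 2 are population results without latent confounders, and we report no experiments. We leave open the estimation rate on general graphs, and whether the boundedness condition in Theorem 2 can be removed.

## Appendix

### A Auxiliary Lemmas

The first lemma concerns the equation that arises under selection on the effect [Zhang *et al.*, 2016]. Because our reweighting is bounded on both sides, there are no exceptional noise families.

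**Lemma 1.** *Let $\nu,r$ be positive continuous probability densities, and let $\log\psi$ be continuous and bounded. Suppose $\nu(y-t_a)\psi(y)=c_ar(y-\tau_a)$ for all $y$ and $a=1,2$. Then $\tau_2-\tau_1=t_2-t_1$, and this number is a period of $\psi$.*

*Proof.* Translating $\nu$ and $r$, assume $t_1=\tau_1=0$. Write $t=t_2$, $\tau=\tau_2$, $\ell=\log\nu$ and $\lambda=\log\psi$. Eliminating $r$ gives
$$\ell(y-t)-\ell(y-\tau)=c+\lambda(y-\tau)-\lambda(y).\tag{4}$$
Integrate from $0$ to $T$. Since $\lambda$ is bounded,
$$\int_{T-\tau}^{T-t}\ell=cT+O(1)\quad\text{uniformly in }T\in\mathbb R.$$
Suppose $t\ne\tau$. Then the average of $\ell$ over this window is bounded below as $T\to+\infty$ or as $T\to-\infty$. By Jensen's inequality, the $\nu$-mass of the window stays bounded away from zero, contradicting integrability. So $t=\tau$. Now (4) reads $\lambda(y)-\lambda(y-t)=c$, and boundedness forces $c=0$. ∎

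The next lemma is the form of Theorem 1 of Xia *et al.* that we need. It is also related to the non-parallel condition of [Kitamura and Laage, 2018]. We give a direct proof.

**Lemma 2.** *Suppose $\nu(y)=\sum_{h=1}^Hb_h(x)\,r_h(y-g_h(x))$ for all $y\in\mathbb R$ and $x\in\mathbb R^n$. Here $\nu,r_h$ are probability densities, $b_h,g_h$ are smooth, and $b_h>0$. Then every $g_h$ is constant.*

*Proof.* Restrict $x$ to a line and suppose $g_1'\ne0$ on an interval. Put $b_0=-1$, $g_0=0$ and $r_0=\nu$. Shrink to a compact interval $J$ on which each $g_h-g_{h'}$ is either constant or has a nowhere vanishing derivative. Group the indices into classes with constant differences. The indices $0$ and $1$ lie in different classes. After translating the $r_h$, the $g_h$ agree on $J$ within each class. The Fourier transform in $y$ gives
$$\sum_{h=0}^H\hat r_h(s)\,b_h(x)\exp(\mathrm i s g_h(x))=0.\tag{5}$$

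For each class, take an orthonormal basis in $L^2(J)$ of the span of its $b_h$, and multiply it by the class's exponential. By the Riemann–Lebesgue lemma, the Gram matrix of all the resulting functions tends to the identity as $s\to\infty$. Its determinant is analytic in $s$, so the functions are independent outside a discrete set of $s$.

Hence each class sums to zero separately in (5), and by continuity this also holds at $s=0$. For the class of $1$, this says that a sum of positive functions vanishes, a contradiction. ∎

**Lemma 3.** *If $F$ satisfies Condition 1, no positive function of the form (3) has the same $\partial_i\partial_k\log$ as $F$. If $F$ satisfies Condition 2, it is not a sum of at most $H$ functions of the form (3).*

*Proof.* Fix all coordinates except $x_i$. For (3), with $\mu=(\log r)''$ evaluated at $x_i-g$,
$$U=-(\partial_kg)\mu,\qquad \partial_iU=-(\partial_kg)\mu',\qquad \partial_kU=-(\partial_k^2g)\mu+(\partial_kg)^2\mu'.$$
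If $\partial_kg=0$, then $\partial_iU=0$. Otherwise $\mu'$ lies in the span of $U$ and $\partial_kU$. Either way Condition 1 fails.

For a sum of at most $H$ terms, the $H(2H+1)$ derivatives in Condition 2 lie in the span of the functions $r_h^{(a)}(x_i-g_h)$, $0\le a\le2H-1$. There are at most $2H^2$ of these. ∎

**Lemma 4.** *Under Assumption 1, if $j\in S$ and $\mathbb E[\gamma(E)\mid X_{\mathrm{FA}_j}]$ is a function $c(X_{\mathrm{PA}_j})$, then $\gamma$ is constant.*

*Proof.* By Bayes' rule, almost everywhere,
$$\sum_h\big(\gamma(h)-c(x_{\mathrm{PA}_j})\big)\,\pi_h\,p^h(x_{\mathrm{PA}_j})\,p^h(x_j\mid x_{\mathrm{PA}_j})=0.$$
Linear independence forces all $\gamma(h)$ to be equal. ∎

**Lemma 5.** *Consider an equation that expresses one derivative of a diffuse function as a fixed smooth function, with open domain, of the position, finitely many other derivatives or values, and a parameter $\theta\in\mathbb R^n$. Fix a line. Almost surely, there is no $\theta$ for which the equation holds on an interval of that line.*

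*Proof.* Such an interval contains $n+1$ rational points of the line. The vector of relevant values and derivatives at these points would lie in a smooth image of an open set of dimension one less, which is a null set. There are countably many choices of points. ∎

### B Proof of Theorem 1

If $i$ has no child in $W\cup\{E\}$, then $x_i$ occurs in (1) only through $\phi_i^h$. So $i$ is additive, with conditional density $\phi_i^h$.

Conversely, let $i$ be additive in every environment, and let $C$ be its set of children in $W$. We exclude three cases.

*Case 1: $C$ contains an outer node.* Take $h,k$ from Assumption 2. Since $\{i,k\}\not\subseteq S$, we have $\partial_i\partial_k\log e_h=0$. By (1), $p^h(x_W)$ and $F^h_{i,C}$ have the same $\partial_i\partial_k\log$. This contradicts Lemma 3.

*Case 2: $C$ is nonempty and all its nodes are inner.* Then $C\cup\{i\}\subseteq S$, so $F_{i,C}$ does not depend on $h$. Dividing (1) by the remaining factors, which are free of $x_i$, shows that each $e_hF_{i,C}$ has the form (3). These $H$ functions sum to $F_{i,C}$, contradicting Lemma 3.

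*Case 3: $C=\emptyset$ and $i\in S$.* The same division gives $e_h\phi_i=b_h\,r_h(x_i-g_h)$, where $b_h,g_h$ are functions of $x_{W\setminus i}$. Sum over $h$ and apply Lemma 2 in the variable $u=x_i-f_i$. Each $g_h-f_i$ is constant, so after translating $r_h$,
$$e_h(x_S)\,\nu_i(u)=b_h\,r_h(u),\qquad \sum_hb_h\,r_h(u)=\nu_i(u).\tag{6}$$
Since $i$ has no child in $A$, integrating the first identity in $x_i$ gives $b_h=\mathbb P(E=h\mid X_{A\setminus i})$.

Suppose there is $j\in S\setminus\{i\}$. Fix $u$ and set $\gamma(h)=r_h(u)$. By (6), $\mathbb E[\gamma(E)\mid X_{A\setminus i}]$ is constant. As $\mathrm{FA}_j\subseteq A\setminus\{i\}$, Lemma 4 shows that $\gamma$ is constant. Hence $r_h=\nu_i$ for all $h$. Then $e_h=b_h$ is free of $x_i$, although the arrow $i\to E$ is active.

So $S=\{i\}$. Since $|A|\ne1$, node $i$ has a parent, and $f_i$ takes an interval of values. For $t,t'$ in that interval, (6) shows that $e_h(u+t)/e_h(u+t')$ does not depend on $u$. The ratio must equal $1$, because $e_h$ is positive and bounded. Thus each $e_h$ has an interval of periods and is constant, again contradicting activity.

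Finally, removing a childless node keeps $W$ closed. Every node of $A$ has a child in $A\cup\{E\}$. If $W\ne A$, the last node of $W\setminus A$ in a causal order has no child in $W\cup\{E\}$. So removal stops exactly at $A$. All nodes of $I$ have then been removed, since $I\cap A=\emptyset$. ∎

### C Proof of Theorem 2

**Part 1.** Let $w$ fit. Integrate out the variables of $q_w(x_A)$ in the reverse of its ANM ordering, so that each variable is additive when its turn comes. Since $A\ne S$, some node of $S$ has a parent outside $S$ and is therefore outer. We follow the process until the first outer node of $S$ comes up.

*Step 1: the form of the marginals.* We claim that until then, the remaining set $W$ contains the parents of each of its outer nodes, and
$$q_w(x_W)=\psi_W(x_{S\cap W})\prod_{c\in W\text{ outer}}\phi_c,\qquad \psi_W=\int\rho_w\prod_{c\text{ inner}}\phi_c\;dx_{S\setminus W}.\tag{7}$$
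For $W=A$ this is (2). Suppose it holds for $W$, and let $i$ be next. The function $\psi_W$ is smooth and positive, being a ratio of such functions.

Let $C$ be the set of outer children of $i$ in $W$. If $C\ne\emptyset$, take $k$ from Assumption 2. Then $\partial_i\partial_k\log\psi_W=0$, so $q_w(x_W)$ and $F_{i,C}$ have the same $\partial_i\partial_k\log$. This contradicts Lemma 3, so $C=\emptyset$.

If $i\notin S$, then $x_i$ occurs only in $\phi_i$, which integrates to one. If $i$ is inner, $x_i$ occurs only in $\psi_W$. In both cases the claim passes to $W\setminus\{i\}$.

*Step 2: the first outer node of $S$.* Let $i$ now be this node. By the same argument it has no outer child in $W$. Additivity and (7) give
$$\nu_i(x_i-f_i)\,\psi_W(x_{S\cap W})=b(x_{W\setminus i})\,r\big(x_i-g(x_{W\setminus i})\big).\tag{8}$$

With the other coordinates fixed, $\log\psi_W$ is bounded in $x_i$. Indeed, $\rho_w$ lies between positive constants. So does $\phi_c=\nu_c(x_c-f_c)$ for each inner $c\in W$, since $x_c$ is fixed and $f_c$ is bounded. The other inner nodes are exactly those of $S\setminus W$, and the product of their factors integrates to one over $x_{S\setminus W}$.

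Choose $k\in\mathrm{PA}_i\setminus S$ and a point where $\partial_kf_i\neq0$. Varying $x_k$ leaves $\psi_W$ unchanged and moves $f_i$ through an interval. By (8) and Lemma 1, $\psi_W$ has an interval of periods in $x_i$, so it is constant in $x_i$. Such points are dense, so by continuity $\psi_W$ is free of $x_i$ everywhere.

*Step 3: the weights.* Under $q_w$, the conditional density of $X_i$ given $X_{W\setminus i}$ is therefore $\phi_i$. The same then holds given $X_{\mathrm{PA}_i}$, as it does under $q_\pi$. Hence
$$\mathbb E\big[w_E/\pi_E\mid X_{\mathrm{FA}_i}\big]=\frac{q_w(X_{\mathrm{FA}_i})}{q_\pi(X_{\mathrm{FA}_i})}$$
is a function of $X_{\mathrm{PA}_i}$. By Lemma 4, $w_h/\pi_h$ is constant, so $w=\pi$.

**Part 2, uniqueness.** Suppose $w\ne\pi$ fits. Some $i\in S$ is additive in $q=q_w(x_A)$. Choose $k\in S\setminus\{i\}$. On the $x_i$-axis, (3) gives
$$\partial_kq=\theta_1q+\theta_2\,\partial_iq$$
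for constants $\theta_1,\theta_2$. With $\gamma_h=w_h/\pi_h$, we have $\rho_w=\gamma_H+\sum_{h<H}(\gamma_h-\gamma_H)e_h$, and some $\gamma_h\ne\gamma_H$. By (2), the equation can be solved for this $\partial_ke_h$, with $(\theta_1,\theta_2,\gamma)$ as a free parameter. By Lemma 5, this has probability zero for each of the finitely many triples $(i,k,h)$.

**Part 2, the exceptional mechanism.** Since $A=S$, the residuals $N_j=x_j-f_j$, $j\in S$, are global coordinates for $x_S$. For each $j\in S$, choose linearly independent, smooth, compactly supported functions $v_{1j},\dots,v_{H-1,j}$ with mean zero under $\nu_j$. For small $\varepsilon>0$ put
$$\rho=\prod_{j\in S}\big(1+\varepsilon v_{1j}(N_j)\big),\qquad e_1=\frac1H+\rho-1,$$
$$e_h=\frac1H+\varepsilon\sum_{j\in S}v_{hj}(N_j)\quad(1<h<H),\qquad e_H=1-\sum_{h<H}e_h.$$
Then $\pi_h=1/H$, and the weights $w_h=(1-1/H+\mathbf 1_{h=1})/H$ give $\rho_w=\rho$.

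Define a second model by replacing $\nu_j$ with $\nu_j(1+\varepsilon v_{1j})$ for $j\in S$, and $e_h$ with
$$e_h'=\frac{w_h\,e_h}{\pi_h\,\rho_w}.\tag{9}$$
By (1), it has the same environments and prevalence $w\ne\pi$. It remains to check the hypotheses.

*Activity.* Where all other residuals lie outside the supports, $\partial_j\rho=\varepsilon v_{1j}'(N_j)$. So $\rho$ depends on every $x_j$, $j\in S$. Both $e_1$ and $e_1'$ are strictly monotone functions of $\rho$, so they do too.

*Assumption 2.* Only inner factors changed. They do not enter $U$ in Condition 1. Condition 2 is certified by a nonzero determinant at finitely many points, so it persists for small $\varepsilon$.

*Assumption 1.* This depends only on the graph and the environments, so it suffices to check the first model. Condition on $X_{\mathrm{PA}_j}=x$ and $N_j=u$. The noise $N_j$ is independent of $X_{\mathrm{PA}_j}$ and the other noises jointly. So the conditional expectations of $1$, $\rho$ and $e_h$ ($1<h<H$) are, respectively, $1$, a positive multiple of $1+\varepsilon v_{1j}(u)$, and $\varepsilon v_{hj}(u)$ plus a constant. These span $H$ dimensions, so the conditional expectations of $e_1,\dots,e_H$ are linearly independent in $u$. Multiplying by $\nu_j(u)$ and normalizing gives the densities in Assumption 1.

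**Part 3.** If $A=\emptyset$, replace $e_h$ with $w_h$. If $A=\{i\}$, then $i$ is a root; replace $\nu_i$ with $\nu_i\rho_w$ and use (9). To reverse the arrow, draw $E$ from $w$ and give $X_i$ the density $\nu_ie_h/\pi_h$. The environments are unchanged, so Assumption 1 is preserved or becomes vacuous. In these graphs Assumption 2 invokes only Condition 1, which root factors do not affect.

**Algorithm 1.** If only $\pi$ fits, then $|A|\ge2$. By Theorem 1, line 2 recovers all mechanisms outside $A$ and leaves $W=A$. Line 3 returns $\pi$. For closed $W'\subseteq A$ we have $q_\pi(x_{W'})=\prod_{c\in W'}\phi_c$. By Assumption 2 and Lemma 3, its additive variables are exactly those without a child in $W'$. So line 4 returns the true mechanisms. Line 5 follows from (1) and the activity of all arrows. ∎

### D Proof of Proposition 1

Almost surely, $\partial_kf_c^h\ne0$ at every rational point, for all $c$, $h$ and $k\in\mathrm{PA}_c$. This gives activity. Now fix $i$, $C$ and any $h$, which we omit from the notation. In each case below we select $c\in C$ and condition on all perturbations except $\eta=\eta_{ci}$.

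*Condition 1.* Let $c\in C$ be outer, and choose $k\in\mathrm{FA}_c\setminus\{i\}$ with $\{i,k\}\not\subseteq S$. Put $u=x_c-f_c$ and $\ell=\log\nu_c$. The factor $\phi_c$ contributes
$$\ell''(u)\,\partial_iu\,\partial_ku+\ell'(u)\,\partial_i\partial_ku$$
to $U$, and no other factor involves $\eta$. Thus $U$ and $\partial_kU$ involve only $\eta$ and $\eta'$, whereas $\partial_iU$ is affine in $\eta''$ with coefficient $-\ell''(u)\,\partial_ku$.

This coefficient is nonzero at some rational point, because $\ell$ is not affine and $\partial_ku\neq0$ at rational points. If Condition 1 fails, then $\partial_iU=\theta_1U+\theta_2\partial_kU$ on the $x_i$-line through that point. Near the point, this equation can be solved for $\eta''$. Lemma 5, applied to countably many lines, gives probability zero.

*Condition 2.* Let $k=c$ be the last node of $C$ in a causal order, and set all coordinates other than $x_i,x_c$ to zero. Then
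$$F_{i,C}=B(x_i)\,\nu_c\big(x_c-f(x_i)\big).$$
Here $B>0$ does not involve $\eta$, and $f$ is nonconstant and equals $\eta$ plus a fixed function.

For some rational $x_c$, the density $\nu_c$ solves no nontrivial homogeneous linear differential equation with constant coefficients on the interior of $x_c-f(\mathbb R)$. Otherwise $\nu_c$ would be analytic on each of these intervals, which cover $\mathbb R$. It would then solve one such equation on all of $\mathbb R$, which the Fourier transform rules out for a probability density.

If Condition 2 fails, then at this $x_c$ we have $\sum\theta_{ab}\,\partial_i^a\partial_c^bF_{i,C}=0$ for all $x_i$, with $\theta\ne0$. Let $n$ be the largest $a$ that occurs. The choice of $x_c$ excludes $n=0$. For $n\ge1$, the relation is affine in $\eta^{(n)}$ with coefficient
$$-B(x_i)\sum_b\theta_{nb}\,\nu_c^{(b+1)}\big(x_c-f(x_i)\big).$$
By the choice of $x_c$, this is nonzero on some interval. Solving for $\eta^{(n)}$ and applying Lemma 5 for each $n$ and each rational $x_c$ gives probability zero. ∎

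### E Proof of Theorem 3

Put $v=e/\pi-(1-e)/(1-\pi)$, which is bounded and does not have period $t$. The density of $F_{w,z}$ is proportional to $\nu(y-tz)\rho_w(y)$, where $\rho_w=1+(w-\pi)v$. By Lemma 1, $D$ vanishes only at $(\pi,t)$. Also, $D$ is continuous and tends to $1$ as $|\tau|\to\infty$, uniformly in $w$.

At $(\pi,t)$, the derivatives of $F_{w,0}(y)-F_{w,1}(y+\tau)$ in $\tau$ and $w$ are
$$-\nu(y)\qquad\text{and}\qquad\int_{-\infty}^y\nu(s)\,\big[v(s)-v(s+t)-c\big]\,ds,$$
for a constant $c$. Suppose the second equals $\kappa\nu(y)$ for all $y$.

- If $\kappa=0$, then $v(s)-v(s+t)=c$. Boundedness gives $c=0$, so $v$ has period $t$, a contradiction.
- If $\kappa\neq0$, then $\nu$ is continuously differentiable and $\kappa(\log\nu)'(s)=v(s)-v(s+t)-c$. So $\log\nu$ is affine up to a bounded term, contradicting integrability.

The two derivatives are therefore linearly independent, and two values of $y$ give an invertible Jacobian. Hence $D(w,\tau)\ge c_0|w-\pi|$ near $(\pi,t)$ for some $c_0>0$. By the first paragraph, this holds everywhere after decreasing $c_0$.

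The empirical versions of $\mathbb P(Y\le y,Z=z\mid E=h)$ converge uniformly at rate $m^{-1/2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Each $\mathbb P(Z=z\mid E=h)$ is positive, so $\sup|\hat D-D|=O_P(m^{-1/2})$. Therefore
$$c_0|\hat\pi-\pi|\le D(\hat\pi,\hat t)\le2\sup|\hat D-D|+m^{-1/2}=O_P(m^{-1/2}).\qquad∎$$
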